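# CGDR-learners: Generative Learning of Potential Outcomes beyond the Product of Nuisance Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly-robust learners of potential outcome distributions pay for their nuisance functions with a product of two estimation errors. One factor is the error of a conditional outcome density, which converges slowly in high dimensions. We introduce calibrated generative doubly-robust learners (CGDR-learners), which improve on this product. They satisfy a finite-sample oracle inequality with leading constant one for any finite class of likelihood- or ELBO-based generative models, without convexity, correct specification, or bounds on the densities. Their nuisance remainder never exceeds the product in order, and it can be polynomially smaller. For example, a propensity score with Hölder smoothness above half the covariate dimension gives the oracle rate with no assumption on the outcome distribution. A matching lower bound shows that, in the $L_4$ norms used in earlier work, our remainder is minimax optimal up to constants.

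## 1 Introduction

Treatment decisions often depend on the chance of a bad outcome, which an average does not reveal. This motivates learning the **conditional distributions of potential outcomes (CDPOs)** with generative models. With observational data, two nuisance functions enter the task: the propensity score $\pi$ and the conditional outcome distribution $\xi$.

Melnychuk & Feuerriegel (2026) proposed GDR-learners, which freeze estimates $(\hat\pi,\hat\xi)$ and then optimize a doubly-robust risk. Under curvature conditions, their Theorem 2 bounds the distance to the best model $g^*$ in the target class:

$$\|\hat g-g^*\|^2\lesssim\text{optimization error}+\|\pi-\hat\pi\|_{L_4}^2\,\|\xi-\hat\xi\|_{L_4}^2. \tag{1}$$

They also ask whether the required nuisance rates are achievable. The concern is real for outcomes such as images. If $\hat\xi$ barely converges, (1) is no better than the guarantee for inverse propensity weighting.

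We show that the product in (1) can be avoided. Our **CGDR-learners** take a *library* of candidates for each nuisance function. For every observation, they choose nuisance values that are calibrated against both libraries. The simpler nuisance function then controls the bias caused by the harder one, even when the harder one cannot be estimated.

Our **contributions** are threefold. **(1)** We prove an exact oracle inequality for CDPOs whose remainder improves on the product (Theorem 1). **(2)** We prove a matching lower bound for every pair of sequences of nuisance approximation errors (Theorem 2). **(3)** We obtain quasi-oracle efficiency without an outcome model, or without a propensity model (Corollary 2).

## 2 Related Work

Appendix A credits the proof techniques that we borrow.

**Orthogonal generative learners.** Kennedy et al. (2023) studied doubly-robust projections of marginal counterfactual densities. GDR-learners apply orthogonal statistical learning (Foster & Syrgkanis, 2023) to CDPOs. DoubleGen (Luedtke & Fukumizu, 2025) has finite-sample guarantees for bounded losses under a curvature condition, with a constant factor in front of the approximation error. OrthoGen (Garriga et al., 2026) extends (1) to treatment sequences. All three generative learners have product remainders.

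**Beyond the product for scalar targets.** For average effects, the product is optimal if only two fixed nuisance estimates are available (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025). Additional structure can be exploited by higher-order corrections (Robins et al., 2008), balancing (Hirshberg & Wager, 2021), or calibration (van der Laan et al., 2024). Closest to our work are Gu et al. (2026), Gu (2026), and Hu & Simchi-Levi (2026). They determine the optimal rate for the coefficient of a partially linear model with one learner class per nuisance function. The idea of calibrating against such a class comes from this line of work.

| Work | Target | Nuisance remainder |
|---|---|---|
| GDR-learners, OrthoGen | CDPOs | product |
| DoubleGen | counterfactual distribution | product |
| Gu; Hu & Simchi-Levi | scalar | below the product, one class per nuisance |
| **CGDR-learners** | CDPOs | below the product, adaptive over libraries |

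**Research gap.** We know of no generative learner for CDPOs that improves on the product remainder over general nuisance classes, and of no characterization of the best possible remainder. The scalar results do not give one. Here the target is infinite-dimensional, the loss is unbounded, and one nuisance function is itself a distribution.

## 3 CDPOs and nuisance libraries

**Notation.** We write $Pf=\int f\,dP$ and $x\wedge y=\min(x,y)$. The Hellinger distance is given by $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2\le1$. We fix $p,q\in[2,\infty]$ with $1/p+1/q=1/2$. The choice in (1) is $p=q=4$.

**Problem setup and causal estimand.** We observe $n$ i.i.d. copies $(X_t,A_t,Y_t)$ of covariates, treatment, and outcome. Fix a treatment $a$, and put $D=\mathbb 1\{A=a\}$ and $\pi(x)=\mathbb P(D=1\mid X=x)$. Let $\xi(\cdot\mid x)$ be the law of $Y$ given $X=x$ and $D=1$. The estimand is the law of $Y[a]$ given a subset $V$ of the covariates.

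**Causal assumptions and identification.** We assume (i) consistency, $Y=Y[A]$; (ii) overlap, $\pi\ge\varepsilon$ for a known $\varepsilon\in(0,1)$; and (iii) unconfoundedness, $Y[a]\perp A\mid X$. Then $Y[a]$ has law $\xi(\cdot\mid X)$ given $X$. Unless stated otherwise, constants $C$ depend only on $(\varepsilon,p)$ and may change between lines.

**Libraries.** The learner receives nonempty sets $\Pi_0\subseteq\Pi_1\subseteq\cdots$ of functions with values in $[\varepsilon,1]$, and nonempty sets $\Xi_0\subseteq\Xi_1\subseteq\cdots$ of conditional distributions. They satisfy

$$\log|\Pi_k|\le2^k,\qquad\log|\Xi_k|\le2^k.$$

Level 0 can hold arbitrary estimates $\hat\pi,\hat\xi$ from an independent sample, on which we condition. Higher levels can hold nets of function classes or networks with finite-precision weights. Define

$$s_k=\frac{2^k}{n},\qquad\alpha_k=\min_{\pi'\in\Pi_k}\|\pi-\pi'\|_{L_p},\qquad\beta_k=\min_{\xi'\in\Xi_k}\big\|h\big(\xi(\cdot\mid X),\xi'(\cdot\mid X)\big)\big\|_{L_q}.$$

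The learner does not know $\alpha_k$ or $\beta_k$.

**Outlook.** Define the *crossing levels* $k_\pi=\min\{k:\alpha_k\le s_k^{1/p}\}$ and $k_\xi=\min\{k:\beta_k\le s_k^{1/q}\}$. Put $k_\star=\max(k_\pi,k_\xi)$, which is at most $\lceil\log_2n\rceil$. We will replace the product in (1) by

$$\mathcal R=\begin{cases}\sum_{k<k_\star}\omega_k^2,&2<p<\infty,\\[3pt]\big(\sum_{k<k_\star}\omega_k\big)^2,&p\in\{2,\infty\},\end{cases}\qquad\omega_k=\big(\alpha_k\wedge s_k^{1/p}\big)\big(\beta_k\wedge s_k^{1/q}\big). \tag{2}$$

In (2), the two errors interact only *at the same level of complexity*.

## 4 Learning with frozen nuisance functions

**Target risk.** Let $\mathcal G$ be a finite class of measurable functions $g(y\mid v)\ge0$. These are conditional densities or exponentiated evidence lower bounds (ELBOs). The target is to maximize $\mathcal L(g)=\mathbb E\log g(Y[a]\mid V)$. For a fitted $\hat g$, define

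$$\operatorname{Reg}(\hat g,g)=\mathbb E\Big[\log\frac{g(Y[a]\mid V)}{\hat g(Y[a]\mid V)}\ \Big|\ \hat g\Big],$$

where $(V,Y[a])$ is a fresh draw and $0/0=1$. This equals $\mathcal L(g)-\mathcal L(\hat g)$ when both terms are finite. For densities, it is the excess Kullback–Leibler (KL) risk. We fix a positive prior $\mu$ on $\mathcal G$ and put $\ell(g)=1+\log(1/\mu(g))$.

**Frozen bias.** The population GDR risk averages $\log g$ under the signed kernel $\xi+(\pi/\hat\pi-1)(\xi-\hat\xi)$. Its bias is a product, and more second-stage data do not reduce it.

**Non-convex classes.** The proof of (1) uses a first-order optimality condition at $g^*$. This holds for convex classes but can fail otherwise. Let

$$B_\vartheta(y)=\tfrac12(1+\vartheta\operatorname{sgn}y),\qquad y\in[-1,1].$$

Take no covariates, $\pi=1/2$, $\hat\pi=1/(2+2\delta)$, $\xi=B_{\delta^2/2}$, and $\hat\xi=B_{\delta^2/2+\delta}$. The signed kernel is $B_{-\delta^2/2}$. Over $\{B_{1/2},B_{-1/2}\}$, the GDR risk therefore selects $B_{-1/2}$, although $g^*=B_{1/2}$. The distance stays constant while the product in (1) is $O(\delta^4)$. We therefore aggregate the models.

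## 5 Calibrated generative doubly-robust learners (CGDR-learners)

The learner makes one pass over the data. It maintains weights $\mu_t$ on $\mathcal G$, starting from $\mu_1=\mu$. Put $c=3/\varepsilon$ and $\lambda=\varepsilon^4/400$. Round $t$ has three steps.

**Step 1: Split the likelihood ratios.** Define the following functions of $(v,y)$:

$$\bar g_t=\sum_g\mu_t(g)g,\qquad\rho_{t,g}=\frac g{\bar g_t},\qquad\phi_{t,g}=\frac{\lfloor n(\rho_{t,g}\wedge c)\rfloor}{n},\qquad z_{t,g}=(\rho_{t,g}-c)_+ .$$

The vector $\phi_t=(\phi_{t,g})_g$ lies in the finite set $\mathcal C=(n^{-1}\mathbb Z\cap[0,c])^{\mathcal G}$. The centered score

$$f_{t,g}=\phi_{t,g}-\sum_{g'}\mu_t(g')\phi_{t,g'}$$

can be viewed as a function on $\mathcal C$, and $|f_{t,g}|\le c$. The reduced observation is $O_t=\phi_t(V_t,Y_t)$ if $D_t=1$, and $O_t=\bot$ otherwise.

Within round $t$, a propensity function $\pi'$ stands for its value $\pi'(X_t)$. A kernel $\xi'$ stands for the law on $\mathcal C$ of $\phi_t(V_t,Y)$ with $Y\sim\xi'(\cdot\mid X_t)$. This convention also applies to the true $\pi$ and $\xi$.

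**Step 2: Forecast the nuisance functions.** Let $\mathcal Q$ be the set of distributions $Q$ on $\mathcal C\cup\{\bot\}$ with $\pi_Q:=Q(\mathcal C)\ge\varepsilon$. Write $\xi_Q=Q(\cdot\mid\mathcal C)$. After seeing $X_t$, the learner picks a forecast $Q_t\in\mathcal Q$ for $O_t$.

Forecasts are checked with *probes*. A probe is a rule that gives a function $F_t(Q,o)$ in each round. Below, $D=\mathbb 1\{o\ne\bot\}$, $0^0=1$, and $f=f_{t,g}$ for any $g$ with $\ell(g)\le2^k$. The set $\mathcal T_k$ of level-$k$ probes consists of:

- **(P1)** $Df^2$.
- **(P2)** If $p<\infty$: $Du|u|^{p-2}$, where $u=\pi'-\pi_Q$ and $\pi'\in\Pi_k$.
- **(P3)** If $q<\infty$: $h(\xi',\xi_Q)^{q-2}D(\psi-\xi_Q\psi)$, where $\xi'\in\Xi_k$. Here $\psi=(\sqrt{\xi'}-\sqrt{\xi_Q})/(\sqrt{\xi'}+\sqrt{\xi_Q})$, with $\psi=-1$ where $\xi'=0$.
- **(P4)** $(1/\pi'-1/\pi'')D(f-\xi_Qf)$, where $\pi',\pi''\in\Pi_k\cup\{\pi_Q\}$.
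- **(P5)** $(D/\pi_Q)(\zeta'f-\zeta''f)$, where each of $\zeta',\zeta''$ is either $\xi_Q$ or a *trimmed kernel*

$$\zeta(\xi',\tau)\in\operatorname*{arg\,min}_{\zeta}\Big\{\Big(\frac{h(\zeta,\xi')}{\tau}\Big)^q+\frac{\zeta f^2}{\tau^2}\Big\},\qquad\xi'\in\Xi_k,\quad\tau\in\{1,\tfrac12,\dots,2^{-k}\}. \tag{3}$$

In (3), $\zeta$ ranges over distributions on $\mathcal C$, and we take the lexicographically first minimizer. We read $x^\infty$ as $0$ for $x\le1$ and as $\infty$ otherwise. Trimming removes spurious mass that $\xi'$ puts where the score is large. All probes are bounded and continuous in $Q$, and $\log|\mathcal T_k|\le C2^k$.

A *bet* consists of a level $k\ge0$, a probe $F\in\mathcal T_k$, a sign, and a scale $\theta=2^j4^{-k}$ with an integer $j\ge0$. Its weight is $\varpi=2^{-k-j-3}/|\mathcal T_k|$. Its payoff is $T_t=\pm\frac14(G_t-QG_t)$, where $G_t$ is $F_t/\theta$ clipped to $[-1,1]$. Put

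$$S_t(Q,o)=\sum_{\text{bets}}\varpi\,T_t(Q,o)\prod_{i<t}\big(1+T_i(Q_i,O_i)\big).$$

The forecast $Q_t$ is the first element of a fixed dense sequence in $\mathcal Q$ such that

$$\max_{P\in\mathcal Q}P\,S_t(Q_t,\cdot)<1/n. \tag{4}$$

Lemma 1 shows that it exists. We write $\tilde\pi_t=\pi_{Q_t}$ and $\tilde\xi_t=\xi_{Q_t}$.

**Step 3: Update.** With $f_{t,g}$ and $z_{t,g}$ evaluated at observation $t$, set

$$\Gamma_{t,g}=\tilde\xi_tf_{t,g}+\frac{D_t}{\tilde\pi_t}\big(f_{t,g}-\tilde\xi_tf_{t,g}\big),\qquad\mu_{t+1}(g)\propto\mu_t(g)\,(1+\lambda\Gamma_{t,g})\Big(1+\frac\lambda3D_tz_{t,g}\Big). \tag{5}$$

Only the bounded part of the ratio is debiased, so negative weights never multiply an unbounded quantity. The output is $\hat g=n^{-1}\sum_{t=1}^n\bar g_t$.

### 5.1 Theoretical properties

**Theorem 1 (Exact oracle inequality).** *Under (i)–(iii), for every finite $\mathcal G$, all libraries, and every $g\in\mathcal G$,*

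$$\mathbb E\operatorname{Reg}(\hat g,g)\le C\Big(\frac{\ell(g)}n+\mathcal R\Big).$$

*Proof.* See Appendix C.

For densities and a uniform prior, the expected KL risk of $\hat g$ thus exceeds that of the best model by at most $C\{(1+\log|\mathcal G|)/n+\mathcal R\}$.

**Theorem 2 (Minimax optimality).** *Let $n\ge1$, $M\ge2$, and $\varepsilon\le1/4$. Let $(\alpha_k)$ and $(\beta_k)$ be any nonincreasing sequences in $[0,1]$, and define $k_\star$ and $\omega_k$ from them. There are libraries and a class $\mathcal G$ of at most $M$ conditional densities with the following property. For every learner that outputs a conditional density $\hat g$, some law satisfies (i)–(iii), has approximation errors at most $(\alpha_k)$ and $(\beta_k)$, has its CDPO $g^*$ in $\mathcal G$, and gives*

$$\mathbb E\operatorname{Reg}(\hat g,g^*)\ge c_p\Big(1\wedge\frac{\log M}n+\sum_{k<k_\star}\omega_k^2\Big).$$

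*Here $c_p>0$ depends only on $p$.*

*Proof.* See Appendix C.

**Interpretation.** Let $\log M\le n$ and $2<p<\infty$, which includes $p=q=4$. Then the minimax regret, in the worst case over classes and libraries, has exact order $(\log M)/n+\mathcal R$. One learner attains it for all error sequences. For $p\in\{2,\infty\}$, the two bounds differ by a factor of order at most $1+\log n$.

### 5.2 Product and calibrated remainders

**Corollary 1 (Comparison with the product).** *Let $\bar\alpha=\sup_k(\alpha_k\wedge s_k^{1/p})$ and $\bar\beta=\sup_k(\beta_k\wedge s_k^{1/q})$.*

*(a) Always, $\mathcal R\le C\bar\alpha^2\bar\beta^2\le C\alpha_0^2\beta_0^2$.*

*(b) If $\pi\in\Pi_j$ or $\xi\in\Xi_j$, then $\mathcal R\le C(\alpha_0\wedge s_j^{1/p})^2(\beta_0\wedge s_j^{1/q})^2$.*

Part (a) recovers the product in (1) when $\hat\pi\in\Pi_0$ and $\hat\xi\in\Xi_0$. Indeed, if the density $\xi$ is at least $\xi_{\min}>0$, then $h^2(\xi,\hat\xi)\le\xi_{\min}^{-2}\int(\xi-\hat\xi)^2\xi\,dy$. Hence $\beta_0\le\|\xi-\hat\xi\|_{L_4}/\xi_{\min}$ for $q=4$, with the norm taken under the law of $(X,Y[a])$. The constants in (1) already involve $\int1/\xi\,dy$, whereas Theorem 1 needs no such condition.

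Part (b) says that the complexity of *one* nuisance function caps *both* factors. For $p=\infty$ and $\pi\in\Pi_j$, it gives $\mathcal R\le C\|\pi-\hat\pi\|_\infty^2\,2^j/n$, however poor $\hat\xi$ is.

**Corollary 2 (One model suffices).** *Let $(p,q)=(\infty,2)$. Suppose $\alpha_k\lesssim2^{-k\gamma_\pi}$ and $\beta_k\lesssim2^{-k\gamma_\xi}$ with $\gamma_\pi>\gamma_\xi\ge0$. Then, for $n\ge2$ and with constants independent of $n$,*

$$\mathcal R\lesssim\begin{cases}n^{-1},&\gamma_\pi>1/2,\\ n^{-1}\log^2n,&\gamma_\pi=1/2,\\ n^{-2(\gamma_\pi+\gamma_\xi)/(1+2\gamma_\xi)},&\gamma_\pi<1/2.\end{cases}$$

*For $(p,q)=(2,\infty)$, the same holds with the two nuisance functions exchanged.*

At the usual nonparametric rates, the product is $n^{-2\gamma_\pi/(1+2\gamma_\pi)-2\gamma_\xi/(1+2\gamma_\xi)}$. Whenever this is of larger order than $1/n$, Corollary 2 improves it by a power of $n$.

**Is an outcome model needed?** The case $\gamma_\xi=0$ places no restriction on $\xi$. Nets of a Hölder ball of smoothness $s$ on $[0,1]^{d_x}$ give $\gamma_\pi=s/d_x$, since its sup-norm entropy at radius $\delta$ is $O(\delta^{-d_x/s})$ (Kolmogorov & Tikhomirov, 1959). Thus $s>d_x/2$ yields regret $O(\ell(g)/n)$ for every outcome distribution, outcome dimension, and covariate distribution. Without a consistent $\hat\xi$, the product is of order $n^{-2s/(2s+d_x)}$.

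Finally, the regret controls the distance that appears in (1).

**Corollary 3 (Distance to the projection).** *Let $g^*$ maximize $\mathcal L$ over a convex class of functions with values in $[0,G_{\max}]$, with $\mathcal L(g^*)>-\infty$. Let $\mathcal G$ be any finite subset of this class. Then, with the norm taken under the law of $(V,Y[a])$,*

$$\mathbb E\|\hat g-g^*\|_{L_2}^2\le4G_{\max}^2\min_{g\in\mathcal G}\Big\{\mathcal L(g^*)-\mathcal L(g)+C\frac{\ell(g)}n+C\mathcal R\Big\}.$$

The corollaries are proved in Appendix C.

### 5.3 Instantiations of CGDR-learners

**Generative models.** For normalizing flows, $g$ is the density. For variational autoencoders and diffusion models, $\log g$ is the ELBO. To sample from $\hat g=\sum_g\bar\mu(g)g$, one draws a model from $\bar\mu$ and then samples from it. In the ELBO case, treat the model index as an extra latent variable, with encoder probabilities proportional to $\bar\mu(g)g(y\mid v)$. The ELBO of the resulting model is exactly $\log\hat g$.

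**Scope.** Our results are statistical, and we report no experiments. Step 2 searches over all bets and is not computationally efficient. The guarantees hold in expectation. They do not cover the Jensen–Shannon projection of a misspecified adversarial model. Theorem 2 concerns worst-case libraries, so a particular library may allow faster rates.

**Conclusion.** Calibration against nuisance libraries replaces the product of two total errors by a sum of level-wise products. For $2<p<\infty$, this sum is the minimax price of confounding in likelihood-based generative learning.

## Appendix A: Extended Related Work

**Aggregation.** Averaging sequential mixtures is the progressive mixture rule (Yang, 2000; Catoni, 2004). The linear update in (5) follows Prod (Cesa-Bianchi et al., 2007) and Soft-Bayes (Orseau et al., 2017).

**Calibration and chaining.** Step 2 is an instance of defensive forecasting (Vovk et al., 2005). Farina & Perdomo (2026) use this principle for non-causal generation. The function $\psi$ is a Hellinger test of Baraud & Birgé (2018). Chaining goes back to Dudley (1967), and chaining with truncation appears in Ossiander (1987).

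**Lower bounds.** Robins et al. (2009) perturb both nuisance functions with shared random signs. Hu & Simchi-Levi (2026) place such perturbations inside or outside the learner classes. We use one perturbation for each level of complexity.

## Appendix B: Background materials

Factoring $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$ and applying Cauchy–Schwarz gives

$$|(P-Q)f|\le2h(P,Q)\sqrt{(P+Q)f^2}. \tag{6}$$

We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. Since $\mathrm{TV}(B_\vartheta,B_{-\vartheta})=|\vartheta|$, every density $g$ satisfies

$$\mathrm{KL}(B_\vartheta\|g)+\mathrm{KL}(B_{-\vartheta}\|g)\ge\vartheta^2. \tag{7}$$

We also use Le Cam's two-point bound: if $L_+,L_-\ge0$ and $L_++L_-\ge\Delta$, then $P_+L_++P_-L_-\ge\Delta(1-\mathrm{TV}(P_+,P_-))$.

## Appendix C: Theoretical results

Let $\mathcal F_t$ be generated by $X_t$ and the first $t-1$ observations. The conditional law $P_t$ of $O_t$ given $\mathcal F_t$ belongs to $\mathcal Q$, and its two components are the true $\pi$ and $\xi$.

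We drop the index $t$, writing $P=P_t$ and $Q=Q_t$. We put $\overline{\mathbb E}=n^{-1}\sum_t\mathbb E$ and let $\|\cdot\|_r$ be the corresponding norms. Each $X_t$ has the law of $X$, and the Hellinger distance contracts under $\phi_t$. Hence the best level-$k$ approximants $\pi^k,\xi^k$ satisfy $\|\pi-\pi^k\|_p\le\alpha_k$ and $\|h(\xi,\xi^k)\|_q\le\beta_k$.

### C.1 Calibration

**Lemma 1 (Calibration inequality).** *A forecast satisfying (4) exists. Moreover, let $F\in\mathcal T_k$, $L\ge1$, and $\theta\in[4^{-k},L]$. With $\Phi=\sqrt{(P+Q)F^2}$,*

$$\big|\overline{\mathbb E}(P-Q)F\big|\le CL\theta s_k+3\,\overline{\mathbb E}\big[\Phi\wedge(\Phi^2/\theta)\big].$$

*Proof.* The weights sum to one and $|T_t|\le1/2$. So $S_t$ is continuous in its first argument, and $Q'S_t(Q',\cdot)=0$ for all $Q'\in\mathcal Q$.

Map $Q'$ to the Euclidean projection of $Q'+S_t(Q',\cdot)$ onto the compact convex set $\mathcal Q$. Brouwer's theorem gives a fixed point $Q'$. There, $(P'-Q')S_t(Q',\cdot)\le0$ for every $P'\in\mathcal Q$. Thus (4) holds on a nonempty relatively open set, and $Q_t$ is well defined and $\mathcal F_t$-measurable.

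The process $K_t=\sum_{\text{bets}}\varpi\prod_{i\le t}(1+T_i)$ starts at one and has increments $S_t(Q_t,O_t)$. By (4), $\mathbb EK_n\le2$. For each bet, Jensen's inequality gives $n\overline{\mathbb E}\log(1+T)\le\log(2/\varpi)$. Using $\log(1+T)\ge T-T^2$, $PT^2\le\frac18(P+Q)G^2$, and both signs, we get

$$\big|\overline{\mathbb E}(P-Q)\theta G\big|\le\tfrac12\overline{\mathbb E}(P+Q)\theta G^2+4\theta\log(2/\varpi)/n.$$

Both $\theta G^2$ and $|F-\theta G|$ are at most $|F|\wedge(F^2/\theta)$. The integral of this under $P+Q$ is at most $(\sqrt2\Phi)\wedge(\Phi^2/\theta)$.

For a general $\theta$, round up to the next scale $2^j4^{-k}$. This at most doubles $\theta$ and gives $j\le2k+\log_2(2L)$. Hence $\log(2/\varpi)\le CL2^k$. ∎

Now fix $g\in\mathcal G$, and write

$$f=f_{t,g},\qquad\sigma^2=\overline{\mathbb E}\,\xi f^2,\qquad w=\sqrt{\xi f^2+\tilde\xi f^2}.$$

**Lemma 2 (Accuracy of the forecasts).** *For every $k\ge0$:*

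*(a) $\|w\|_2^2\le4\sigma^2/\varepsilon+C\ell(g)/n$;*

*(b) $\|\tilde\pi-\pi\|_p\le C(\alpha_k+s_k^{1/p})$;*

*(c) $\|h(\tilde\xi,\xi)\|_q\le C(\beta_k+s_k^{1/q})$.*

*Proof.* (a) Apply Lemma 1 to (P1) at level $\lceil\log_2\ell(g)\rceil$, with $\theta=L=6c^2$. Since $\Phi^2\le c^2(P+Q)Df^2$, rearranging gives

$$\overline{\mathbb E}\,QDf^2\le3\,\overline{\mathbb E}\,PDf^2+C\ell(g)/n.$$

Now use $QDf^2\ge\varepsilon\,\tilde\xi f^2$ and $PDf^2\le\xi f^2$.

(b) The claim is trivial for $p=\infty$. Otherwise put $u=\pi^k-\tilde\pi$ and $d=|\pi-\pi^k|$. Probe (P2) has $(P-Q)F\ge|u|^p-d|u|^{p-1}$ and $\Phi^2\le2|u|^p$. Taking $\theta=L=12$ gives

$$\tfrac12\overline{\mathbb E}|u|^p\le Cs_k+\overline{\mathbb E}\,d|u|^{p-1}.$$

Young's inequality yields $\|u\|_p^p\le C(s_k+\alpha_k^p)$. The triangle inequality finishes this part.

(c) The claim is trivial for $q=\infty$. Otherwise put $H=h(\xi^k,\tilde\xi)$ and $d=h(\xi,\xi^k)$, and take (P3) with $\xi'=\xi^k$. The definition of $\psi$ gives

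$$(\xi^k-\tilde\xi)\psi=2H^2,\qquad(\xi^k+\tilde\xi)\psi^2\le2H^2.$$

Since $\xi\le2\xi^k+2(\sqrt\xi-\sqrt{\xi^k})^2$ and $|\psi|\le1$, we also have $\xi\psi^2\le4H^2+4d^2$. By (6),

$$|(\xi-\xi^k)\psi|\le2d\sqrt{6H^2+4d^2}\le H^2+10d^2.$$

Therefore, using $H\le1$ for the second bound,

$$(P-Q)F=\pi H^{q-2}(\xi-\tilde\xi)\psi\ge\varepsilon H^q-10H^{q-2}d^2,\qquad\Phi^2\le18H^q+12H^{q-2}d^2.$$

Taking $\theta=L=108/\varepsilon$ gives $\overline{\mathbb E}H^q\le C(s_k+\overline{\mathbb E}H^{q-2}d^2)$. Conclude as in (b). ∎

### C.2 The bias

The score in (5) satisfies

$$\mathbb E[\Gamma_{t,g}\mid\mathcal F_t]=\xi f+b,\qquad b=(\pi/\tilde\pi-1)(\xi-\tilde\xi)f.$$

The next lemma is the main step.

**Lemma 3 (Bias of the calibrated score).** *Let $R=\ell(g)/n+\mathcal R$. For every $\kappa>0$, there is $C_\kappa=C(\varepsilon,p,\kappa)$ such that*

$$|\overline{\mathbb E}\,b|\le\kappa\|w\|_2^2+C_\kappa R.$$

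*Proof.* **Levels.** Let $k_0$ be the least $k\ge0$ with $s_k\ge2R$, and put $k_1=\max(k_0,k_\star)$. Since $R\ge1/n$, we have $k_0\ge1$, $s_{k_0}<4R$, and $\ell(g)\le2^{k_0}$.

Let $m=\min(k_\pi,k_\xi)$. If $m\ge1$, then $\mathcal R\ge\omega_{m-1}^2=s_m/2$. Hence $k_0\ge m$ in all cases.

Choose a nuisance function with crossing level $m$ and exponent $r>2$, and call it *simple*. Here $r=p$ for $\pi$ and $r=q$ for $\xi$. This is possible because an exponent of 2 forces the other exponent to be $\infty$, with crossing level 0. Let $r'<\infty$ be the other exponent, and put

$$\nu=\tfrac12+\tfrac1r=1-\tfrac1{r'}\in[\tfrac12,1).$$

Let $e_k$ be the approximation errors of the simple function. Then $e_k\le s_k^{1/r}$ for $k\ge k_0$, and $\omega_k=e_ks_k^{1/r'}$ for $k_0\le k<k_1$.

**Amplitudes.** Set $\tau_{k_0-1}=1$. For $k_0\le k\le k_1$, let $\tau_k$ be $\max(2^{-k},e_ks_k^{-1/r})$ rounded up to a power of two. The sequence is nonincreasing, and $2^{-k}\le\tau_k\le1$.

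If $r<\infty$, the unrounded value shrinks by a factor of at least $2^{1/r}$ per level. So each value of $\tau_k$ occurs at most $\lceil r\rceil+1$ times.

For $k_0\le k<k_1$, we have $\tau_k\sqrt{s_k}\le2\omega_k+2^{1-k/2}/\sqrt n$. By (2),

$$\sum_{k=k_0}^{k_1}\tau_{k-1}^2s_k\le CR,\qquad\text{and, if }r=\infty,\qquad\sum_{k=k_0}^{k_1}\tau_{k-1}\sqrt{s_k}\le C\sqrt R. \tag{8}$$

For $k\ge k_0$, let $d_k$ be the pointwise error of the simple function, that is, $|\pi^k-\pi|$ or $h(\xi^k,\xi)$. Let $d_{k_0-1}$ be the pointwise error of its *forecast*. Put

$$y_k=(d_k/\tau_k)^r,\qquad W_k=w^2/\tau_k^2+y_k.$$

Then $\overline{\mathbb E}y_k\le s_k$ for $k\ge k_0$, and Lemma 2 gives $\overline{\mathbb E}y_{k_0-1}\le Cs_{k_0}$. If $r=\infty$, then $d_k\le\tau_k$ and $y_k=0$ almost surely. In all cases,

$$d_k\le\tau_kW_k^{1/r},\qquad w\le\tau_kW_k^{1/2}. \tag{9}$$

Let $d'$ be the pointwise forecast error of the other nuisance function. Since $k_1\ge k_\star$, Lemma 2 gives $\|d'\|_{r'}\le Cs_{k_1}^{1/r'}$.

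**Decomposition.** We construct probes $F_k\in\mathcal T_k$ and variables $E_k\le C\tau_k^2W_k^\nu$ such that

$$b=\sum_{k=k_0}^{k_1}(P-Q)F_k+b',\qquad\Phi_k\le C(E_{k-1}+E_k),\qquad|b'|\le Cd'E_{k_1}. \tag{10}$$

Here $\Phi_k=\sqrt{(P+Q)F_k^2}$.

*Case 1: $\pi$ is simple.* Redefine $\pi^{k_0-1}=\tilde\pi$, and use (P4):

$$F_k=(1/\pi^{k-1}-1/\pi^k)D(f-\tilde\xi f),\qquad E_k=d_kw.$$

Then $(P-Q)F_k=(\pi/\pi^{k-1}-\pi/\pi^k)(\xi-\tilde\xi)f$. The sum telescopes and leaves $b'=(\pi/\pi^{k_1}-1)(\xi-\tilde\xi)f$. All propensities are at least $\varepsilon$, so (6) and (9) give the stated bounds.

*Case 2: $\xi$ is simple.* Put $\zeta^{k_0-1}=\tilde\xi$ and $\zeta^k=\zeta(\xi^k,\tau_k)$ for $k\ge k_0$. Use (P5):

$$F_k=(D/\tilde\pi)(\zeta^k-\zeta^{k-1})f,\qquad E_k=|(\zeta^k-\xi)f|.$$

Then $(P-Q)F_k=(\pi/\tilde\pi-1)(\zeta^k-\zeta^{k-1})f$. This leaves $b'=(\pi/\tilde\pi-1)(\xi-\zeta^{k_1})f$, which proves (10).

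To bound $E_k$ for $k\ge k_0$, note that the objective in (3) is at most $W_k$ at $\zeta=\xi$. It is therefore at most $W_k$ at $\zeta^k$. Together with (9), this gives

$$h(\zeta^k,\xi)\le2\tau_kW_k^{1/r},\qquad(\zeta^k+\xi)f^2\le2\tau_k^2W_k.$$

Now (6) yields $E_k\le C\tau_k^2W_k^\nu$. For $k=k_0-1$, use (6) and (9) directly.

**Summing the probes.** The map $\tau\mapsto\tau^2(w^2/\tau^2+y)^\nu$ is nondecreasing. With $x_k=w^2/\tau_{k-1}^2$, it follows that

$$\Phi_k\le C\tau_{k-1}^2\max(x_k,\,y_{k-1}+y_k)^\nu.$$

Fix $L\ge1$, and first suppose $r<\infty$, so that $1/2<\nu<1$. Take $\theta=L\tau_{k-1}^2\in[4^{-k},L]$. Since $y^\nu\wedge y^{2\nu}\le y$,

$$\Phi_k\wedge(\Phi_k^2/\theta)\le C\tau_{k-1}^2(y_{k-1}+y_k)+Cw^2\big(x_k^{\nu-1}\wedge(x_k^{2\nu-1}/L)\big).$$

The last term is read as zero when $w=0$.

For fixed $w>0$, the $x_k$ lie in a geometric progression of ratio 4, with bounded multiplicity. The two expressions in the last minimum agree at $x=L^{1/\nu}$. Summing a geometric series on each side of this point gives

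$$\sum_k\big(x_k^{\nu-1}\wedge(x_k^{2\nu-1}/L)\big)\le CL^{1-1/\nu}.$$

Lemma 1 and (8) now yield

$$\sum_{k=k_0}^{k_1}\big|\overline{\mathbb E}(P-Q)F_k\big|\le CL^2R+CL^{1-1/\nu}\|w\|_2^2. \tag{11}$$

If $r=\infty$, then $\nu=1/2$ and $\Phi_k\le C\tau_{k-1}w$. Take $\theta=L\tau_{k-1}\sqrt{s_{k_0}/s_k}\in[4^{-k},L]$. Lemma 1 bounds the $k$th term by

$$C\tau_{k-1}\sqrt{s_k}\Big(L^2\sqrt{s_{k_0}}+\frac{\|w\|_2^2}{L\sqrt{s_{k_0}}}\Big).$$

The second part of (8) again gives (11).

**The last term.** Put $R'=\tau_{k_1}^2s_{k_1}$, which is at most $CR$ by (8). Since $\nu+1/r'=1$, Hölder's and Young's inequalities give

$$\overline{\mathbb E}|b'|\le C\tau_{k_1}^2\|d'\|_{r'}(\overline{\mathbb E}W_{k_1})^\nu\le C(R')^{1-\nu}(\|w\|_2^2+R')^\nu\le\tfrac\kappa2\|w\|_2^2+C_\kappa R.$$

Finally, choose $L$ so that $CL^{1-1/\nu}\le\kappa/2$ in (11). ∎

### C.3 Proof of Theorem 1

**A pointwise inequality.** Write $\rho=\rho_{t,g}$, $z=z_{t,g}$, $x=\rho\wedge c$, and $\bar z=\sum_{g'}\mu_t(g')z_{t,g'}$. Since $\sum_{g'}\mu_t(g')\rho_{t,g'}=1$, we have $\bar z\in[0,1]$. Moreover, $f^\circ=x-1+\bar z$ satisfies $|f-f^\circ|\le1/n$.

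On $[0,c]$, we have $x-1-\log x\ge(x-1)^2/(2c)$. Also $\bar z/2\ge\bar z^2/(2c)$. Together these give

$$f^\circ-\bar z/2\ge\log x+(f^\circ)^2/(4c).$$

Using $\log\rho=\log x+\log(1+z/c)$ and $(f^\circ)^2\ge f^2/2-n^{-2}$, we obtain

$$f-\frac{\bar z}2+\log\Big(1+\frac zc\Big)\ge\log\rho+\frac{f^2}{8c}-\frac2n. \tag{12}$$

**One update.** The scores satisfy $|\Gamma_{t,g'}|\le2c/\varepsilon\le1/(2\lambda)$ and $\sum_{g'}\mu_t(g')\Gamma_{t,g'}=0$. Hence the normalizing constant in (5) is at most $1+\lambda D_t\bar z/2$.

In particular, $\mu_{t+1}(g)\ge\mu_t(g)/3$. So $\rho\le3^n/\mu(g)$, and all expectations below are well defined in $[-\infty,\infty)$. With $\Gamma=\Gamma_{t,g}$,

$$\log\frac{\mu_{t+1}(g)}{\mu_t(g)}\ge\lambda\Gamma-\lambda^2\Gamma^2+D_t\log\Big(1+\frac{\lambda z}3\Big)-\frac\lambda2D_t\bar z.$$

We have $\mathbb E[\Gamma^2\mid\mathcal F_t]\le2w^2/\varepsilon^2$. Since $\lambda\le\varepsilon\le\pi$, concavity gives

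$$\pi\log(1+\lambda z/3)\ge\lambda\log(1+\varepsilon z/3)=\lambda\log(1+z/c).$$

Take conditional expectations and apply (12):

$$\frac1\lambda\mathbb E\Big[\log\frac{\mu_{t+1}(g)}{\mu_t(g)}\,\Big|\,\mathcal F_t\Big]\ge\int\log\rho(V_t,y)\,\xi(dy\mid X_t)+\frac{\varepsilon}{24}\xi f^2+b-\frac{\varepsilon^2}{200}w^2-\frac2n.$$

**Averaging.** Apply $\overline{\mathbb E}$. The left side telescopes to at most $\ell(g)/(\lambda n)$. Since $\bar g_t$ is independent of $X_t$, the first term on the right becomes $n^{-1}\sum_t\mathbb E\operatorname{Reg}(\bar g_t,g)$. By concavity of the logarithm, this is at least $\mathbb E\operatorname{Reg}(\hat g,g)$.

Lemma 3 with $\kappa=\varepsilon^2/200$, followed by Lemma 2(a), gives

$$\mathbb E\operatorname{Reg}(\hat g,g)\le CR+\frac{\varepsilon^2}{100}\|w\|_2^2-\frac\varepsilon{24}\sigma^2\le CR+\Big(\frac\varepsilon{25}-\frac\varepsilon{24}\Big)\sigma^2\le CR.\qquad∎$$

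### C.4 Proof of Theorem 2

We give one construction for each term. The one with the larger bound proves the theorem. In both, the outcome under the other treatment has density $B_0$, and potential outcomes are drawn independently of $A$ given $X$.

**The nuisance term.** Assume $k_\star\ge1$. Let $X=(V,U)$, where $U$ is uniform on $[0,1]$ and independent of $V$. Set $\mathbb P(V=k)=s_k/20$ for $k<k_\star$, and put the remaining mass on $k_\star$. This is possible because $s_{k_\star-1}<1$.

For each $k<k_\star$, choose an index $J_k\in\{1,\dots,N_k\}$, where $N_k=2^{2^k}$. Put $J_{k_\star}=1$. Let $S\in\{\pm1\}$ encode the $J_V$th binary digit of $U$.

Take a sign $\eta$ and amplitudes $\delta_k,\delta'_k\in[0,1/4]$ that vanish at $k_\star$. Define

$$\pi=\frac{1+\delta_VS}2,\qquad\xi=B_\vartheta\quad\text{with}\quad\vartheta=\frac{\eta\,\delta'_VS}{1+\delta_VS}.$$

Averaging over $S$ shows that the CDPO is

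$$g_\eta(\cdot\mid k)=B_{-\eta\delta_k\delta'_k/(1-\delta_k^2)}.$$

It does not depend on $J$. We take $\mathcal G=\{g_+,g_-\}$.

*Libraries.* For each $k'\le k\wedge k_\star$, include at level $k$ all the functions above, over all $(\eta,J)$, with the amplitudes of index at least $k'$ set to zero. There is one such function for $k'=0$. For $k'\ge1$, there are at most $2\prod_{j<k'}N_j=2^{2^{k'}}$. The total is at most $1+\sum_{k'=1}^k2^{2^{k'}}\le e^{2^k}$.

Since $h(B_\vartheta,B_0)\le|\vartheta|/\sqrt2\le\delta'_V$, the approximation errors at level $k$ are at most

$$\|\delta_V\mathbb 1\{V\ge k\}\|_{L_p}\qquad\text{and}\qquad\|\delta'_V\mathbb 1\{V\ge k\}\|_{L_q}. \tag{13}$$

Both vanish for $k\ge k_\star$.

*Amplitudes.* Suppose $k_\star=k_\xi$, which forces $q<\infty$. Otherwise, exchange the roles of $(\delta,\alpha,p)$ and $(\delta',\beta,q)$ in this step. Set $\delta'_k=1/4$ for all $k<k_\star$. For such $k$, the second norm in (13) is at most $s_{k_\star-1}^{1/q}<\beta_{k_\star-1}\le\beta_k$.

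Put $e_k=\alpha_k\wedge s_k^{1/p}$, so that $\omega_k=e_ks_k^{1/q}$ for $k<k_\star$. Group the indices $k<k_\star$ with $e_k>0$ by the interval $(2^{-i-1},2^{-i}]$ that contains $e_k$. Let $I$ consist of the largest index of each group. Set $\delta_k=e_ks_k^{-1/p}/4$ for $k\in I$, and $\delta_k=0$ otherwise.

The first norm in (13) is at most $\frac14\sum_{j\in I,\,j\ge k}e_j$. The terms lie in distinct dyadic intervals and are at most $\alpha_k$, so this is at most $\alpha_k$.

Within a group with largest index $k$, geometric summation gives $\sum_j\omega_j^2\le4\omega_k^2/(1-2^{-2/q})$. Therefore

$$\Delta:=\sum_{k<k_\star}\frac{s_k}{20}(\delta_k\delta'_k)^2=\frac1{5120}\sum_{k\in I}\omega_k^2\ge\frac{1-2^{-2/q}}{20480}\sum_{k<k_\star}\omega_k^2.$$

*Indistinguishability.* Draw the $J_k$ independently and uniformly, and let $\mathbb M_\eta$ be the resulting law of the sample. Given $(X,S)$, the density of $(D,Y)$ is

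$$\tfrac14(1+\delta_VS+\eta\delta'_VS\operatorname{sgn}y)\quad\text{at }D=1,\qquad\tfrac14(1-\delta_VS)\quad\text{at }D=0.$$

Both expressions are affine in $S$. If the $n$ signs were independent fair coins, the sample would therefore have a law $\mathbb M_0$ that does not depend on $\eta$.

Let $n_k$ be the number of observations with $V=k$. Given all covariates, the sign vectors of different blocks are independent. The vector of block $k<k_\star$ follows the empirical distribution of $N_k$ digit vectors. Given the $V_t$, these digit vectors are independent and uniform on $\{\pm1\}^{n_k}$. Their empirical distribution thus has expected $\chi^2$-divergence $(2^{n_k}-1)/N_k$ from the uniform law.

Next, $\mathbb E2^{n_k}=(1+s_k/20)^n\le e^{2^k/20}$. Data processing and $e^x-1\le xe^x$ give

$$\mathrm{KL}(\mathbb M_\eta\|\mathbb M_0)\le\sum_{k\ge0}\frac{e^{2^k/20}-1}{2^{2^k}}\le\frac1{20}\sum_{j\ge1}j\Big(\frac{e^{1/20}}2\Big)^j<\frac18.$$

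Hence $\mathrm{TV}(\mathbb M_+,\mathbb M_-)\le1/2$. By (7), $\operatorname{Reg}(\hat g,g_+)+\operatorname{Reg}(\hat g,g_-)\ge\Delta$, where each regret is computed under its own CDPO. The two-point bound shows that some $(\eta,J)$ has expected regret at least $\Delta/4$.

**The oracle term.** We use Assouad's argument. Put $d=\lfloor\log_2M\rfloor\wedge n$ and $\delta=\frac14\sqrt{d/n}$. Let $X=(V,U)$ with $V$ uniform on $\{1,\dots,d\}$. Let $U\in\{\pm1\}$ have conditional mean $\eta_V\delta$, where $\eta\in\{\pm1\}^d$.

Take $\pi=1/2$ and $\xi=B_{U/2}$, and let these be the only elements of the libraries. All approximation errors are then zero. Let $\mathcal G$ consist of the $2^d$ CDPOs $v\mapsto B_{\eta_v\delta/2}$.

If two values of $\eta$ differ in one coordinate, the KL divergence between the sample laws is

$$\frac nd\,\delta\log\frac{1+\delta}{1-\delta}\le\frac3{16}.$$

Their total variation distance is therefore at most $1/2$. By (7) and the two-point bound, each value of $V$ contributes at least $\delta^2/(16d)$ to the regret averaged over $\eta$. The total is at least $d/(256n)$, and $d\ge\frac12(\log M\wedge n)$. ∎

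### C.5 Proofs of the corollaries

**Corollary 1.** We bound $\sum_{k<k_\star}\omega_k$, which is at least $\sqrt{\mathcal R}$. By symmetry, suppose $k_\star=k_\xi\ge1$. Then $q<\infty$, and $s_m^{1/q}\le\beta_m$ for $m<k_\star$. For any such $m$,

$$\sum_{k\le m}\omega_k\le Cs_m^{1/q}\max_{k\le m}\big(\alpha_k\wedge s_k^{1/p}\big).$$

For (a), take $m=k_\star-1$ and use $s_m^{1/q}\le\bar\beta$.

For (b), note that $\omega_k=0$ for $k\ge j$, so the case $j=0$ is immediate. Otherwise take $m=(j\wedge k_\star)-1$ and use $s_m^{1/q}\le\beta_0\wedge s_j^{1/q}$. ∎

**Corollary 2.** Here $k_\pi=0$ and $2^{k_\xi}\lesssim n^{1/(1+2\gamma_\xi)}$. Thus

$$\sqrt{\mathcal R}\lesssim n^{-1/2}\sum_{k<k_\xi}2^{k(1/2-\gamma_\pi)}.$$

Summing gives the three cases. The exchanged statement follows from the symmetry of (2). ∎

**Corollary 3.** For $x,y\in(0,G_{\max}]$, strong concavity gives

$$\log\frac{x+y}2\ge\frac{\log x+\log y}2+\frac{(x-y)^2}{8G_{\max}^2}.$$

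The function $(\hat g+g^*)/2$ belongs to the convex class, so its value of $\mathcal L$ is at most $\mathcal L(g^*)$. Hence $\|\hat g-g^*\|_{L_2}^2\le4G_{\max}^2\big(\mathcal L(g^*)-\mathcal L(\hat g)\big)$. Apply Theorem 1 to each $g\in\mathcal G$ with $\mathcal L(g)>-\infty$. ∎
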